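\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_\psi}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}

\title{Measuring tail coverage from longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the longitudinal coverage of a prediction method can be measured from a panel of $G$ time series of length $T$. The usual metric, tail coverage, averages the observed coverage of the worst-covered groups. It has a bias of order $T^{-1/2}$ however many groups are available. We study its population counterpart when each group has its own unknown stationary dynamics, with $\beta$-mixing coefficients bounded by a regular summable sequence $b_n$. The minimax error is of exact order
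\[
\frac1{\sqrt G}+\frac1{\sqrt{T\log G}}+\frac1T\Big(\sum_{n\le T}\frac1{\log(1/b_n)}\Big)^{1/2}.
\]
The last term is a failure of identification: two populations whose tail coverages differ by this order can generate exactly the same data distribution. It is $(T\log T)^{-1/2}$ under polynomial mixing and $\sqrt{\log T}/T$ under geometric mixing. The usual metric can therefore be improved without any model for the dynamics, but even geometric mixing is strictly harder than independence, for which the known limit is $1/T$.
\end{abstract}

\section{Introduction}

A prediction method for longitudinal data should cover each patient, customer or region at close to the nominal rate. \citet{Batra} design their LPCI method with this aim, for datasets with many groups and short series. Following \citet{LinA}, they assess it by \emph{tail coverage}: compute each group's coverage over the test period, and average the lowest $10\%$ of these numbers.

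On a short series this metric contains a good deal of noise. Suppose that a method covers every group with probability exactly $0.9$, independently over time. With $20$ time-points and a very large number of groups, a binomial calculation gives a reported tail coverage of $0.771$. For comparison, the cross-sectional experiments of \citet{Batra} use $20$ time-points and report values from $0.607$ to $0.874$ across methods. The low values of the metric come partly from poorly covered groups and partly from unlucky ones. Temporal dependence makes the two harder to tell apart, since a cluster of misses can have either explanation.

\citet{Batra} point out that their training sample can be enlarged along either axis of the panel. We ask the corresponding question about evaluation. \emph{How far can additional groups substitute for additional time when measuring longitudinal coverage?}

We answer this up to constant factors. If the mixing coefficients are bounded by $e^{-\psi(n)}$, the deciding quantity is the harmonic mean $\kappa_T$ of $\psi(1),\dots,\psi(T)$. Apart from the sampling error $G^{-1/2}$, a panel of $G$ groups improves on the error $T^{-1/2}$ by the factor $\sqrt{\min\{\log G,\kappa_T\}}$, and by no more. We give an estimator that achieves this. We also construct two populations of stationary groups, on opposite sides of the nominal level, that no number of groups can distinguish.

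\subsection{Related work}

Conformal methods for panels have been developed by \citet{LinA,LinB}, \citet{Batra} and \citet{Tu}. \citet{LinB} already compare observed tail coverage with its value for independent Bernoulli coverage indicators. \citet{Zhai} give inference for the realised coverage of a single dependent series.

For indicators that are independent over time, our problem is that of estimating a binomial mixing distribution. \citet{Tian} show that its Wasserstein error is of order $1/T$ when $G$ is very large. \citet{Vinayak} prove the rate $(T\log G)^{-1/2}$ for $\log G\lesssim T\lesssim G^{2/9-\epsilon}$. These are the closest results known to us, and both rely on the binomial likelihood. For dependent series, \citet{Okui} study the distribution of group means in a model of the kind used here. They assume a smooth distribution and derive limit theory and jackknife corrections; see also \citet{Jochmans}. We make no smoothness assumption, since an ideal prediction method puts all groups at a single coverage level. To our knowledge, neither the minimax rate nor the extent of non-identification under mixing has been determined before.

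Several of our tools are borrowed. Polynomial bias correction around a pilot estimate is standard in functional estimation \citep{Nemirovski,Han}, as are lower bounds by moment matching \citep{Lepski,Cai}. The Cantor-type arrangement of blocks is adapted from \citet{MPR}, who use it for Bernstein inequalities. Defining a process by inclusion--exclusion, and proving positivity by induction on a partition function, follows \citet{Shearer} and \citet{Scott}. The main new step is a perturbation of the Bernoulli family, expressed through stationary mixing laws, that lowers its degree as a polynomial in the coverage probability from $T$ to $O(\kappa_T)$.

\section{Methodology}

Consider a fitted prediction rule with intervals $\widehat C_{t-1}(X_t^{(g)})$ and nominal level $1-\alpha\in(0,1)$. For test groups $g=1,\dots,G$ and time-points $t=1,\dots,T$ we observe
\[
Z_t^{(g)}:=\mathbf 1\{Y_t^{(g)}\in\widehat C_{t-1}(X_t^{(g)})\}.
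\]
For a stationary process, $\beta(n)$ denotes the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge n}$ and the product of their laws. Let $\PP$ be the set of laws of strictly stationary $\{0,1\}$-valued processes with $\beta(n)\le e^{-\psi(n)}$ for all $n\ge1$.

\begin{assumption}\label{ass}
The function $\psi:\mathbb N\to(0,\infty)$ is non-decreasing, $\psi(n)/n$ is non-increasing, and $\sigma^2:=1+2\sum_{n\ge1}e^{-\psi(n)}<\infty$.
\end{assumption}

This covers summable polynomial, stretched exponential and geometric decay. A \emph{population} is a probability measure $\Pi$ on $\PP$. Independently for each group, a law $P^{(g)}$ is drawn from $\Pi$, and $(Z_t^{(g)})_t$ is drawn from $P^{(g)}$. The \emph{longitudinal coverage} of a group with law $P$ is $p(P):=P(Z_0=1)$, which is also the almost sure limit of its observed coverage. We write $\mu_\Pi$ for the distribution of $p(P)$ under $\Pi$.

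\begin{definition}[Population tail coverage]
Fix $\tau\in(0,1)$. For a distribution $\mu$ on $[0,1]$ with quantile function $F_\mu^{-1}$, let
\[
\TC(\mu):=\frac1\tau\int_0^\tau F_\mu^{-1}(u)\,du,\qquad \TC(\Pi):=\TC(\mu_\Pi).
\]
\end{definition}

The usual metric is $\TC$, with $\tau=0.1$, of the empirical distribution of the averages $T^{-1}\sum_tZ_t^{(g)}$. Since the Wasserstein distance $W_1$ is the $L^1$ distance between quantile functions,
\begin{equation}\label{eq:lip}
|\TC(\mu)-\TC(\mu')|\le W_1(\mu,\mu')/\tau .
\end{equation}

\begin{definition}[Indistinguishable populations]
Let $P^T$ be the law of $(Z_1,\dots,Z_T)$ under $P$. Populations $\Pi_0,\Pi_1$ are \emph{indistinguishable at length $T$} if $\int P^T\,d\Pi_0=\int P^T\,d\Pi_1$.
\end{definition}

Such populations give the same distribution of the data for every $G$. Our rates are expressed through
\[
H_T:=\sum_{n=1}^T\frac1{\psi(n)},\qquad \kappa_T:=\frac T{H_T},\qquad
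\rho_T:=\frac{\sqrt{H_T}}T=\frac1{\sqrt{T\kappa_T}} .
\]
Throughout, $c,C$ and $T_0$ are positive constants that depend only on $\psi,\alpha,\tau$ and may change between occurrences.

\subsection{Debiasing algorithm}

The estimator first turns each series into a nearly unbiased estimate $\widehat\varphi$ of $\varphi(p)$, for smooth functions $\varphi$. Its tuning parameter is an integer $k$. Put $d=\lceil\log k\rceil$, choose $m=2^J$ with $k/2<md\le k$, and set
\begin{equation}\label{eq:par}
\ell=\Big\lfloor\frac T{24k}\Big\rfloor,\quad s=\frac\sigma{\sqrt\ell},\quad
\omega=\frac d{24s},\quad \Omega=m\omega,\quad
\gamma_j=\psi^{-1}(\log\Omega+5d2^j),
\end{equation}
where $\psi^{-1}(u):=\min\{n\ge1:\psi(n)\ge u\}$.

A \emph{leaf}, or level-$0$ segment, consists of $5d$ blocks of $\ell$ time-points, with $\ell$ unused time-points between consecutive blocks. For $1\le j\le J$, a level-$j$ segment consists of two level-$(j-1)$ segments separated by $\gamma_j$ unused time-points. We use one level-$J$ segment, starting at $t=1$. It has $m$ leaves.

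Within a leaf, let $\tilde p$ be the median of the first $4d+1$ block means, and let $\bar Z_1,\dots,\bar Z_{d-1}$ be the other block means. Define
\begin{equation}\label{eq:leaf}
U_i=\prod_{l=1}^i(\bar Z_l-\tilde p),\qquad
V=\sum_{i=1}^{d-1}\frac{\omega^i|U_i|}{i!},\qquad
\Phi(z)=1+\mathbf 1\{V\le e^{2d}\}\sum_{i=1}^{d-1}\frac{U_iz^i}{i!}.
\end{equation}
Let $\sum_ia_iz^i$ be the product of the $m$ polynomials $\Phi$, and let $\bar p$ be the average of the $m$ medians. The estimate is
\begin{equation}\label{eq:hat}
\widehat\varphi:=\sum_{i\ge0}a_i\,m^{-i}\varphi^{(i)}(\bar p).
\end{equation}
It is linear in $\varphi$. Algorithm~\ref{alg} fits a distribution to these estimates. The constants $\varepsilon$ and $k_0$ are those of Proposition~\ref{prop:bias}.

\begin{algorithm}[h]
\caption{Debiased tail coverage.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Require:} Indicators $Z_t^{(g)}$, mixing bound $\psi$, tail fraction $\tau$.
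\State Set $k=\lfloor\min\{\varepsilon\kappa_T,\frac1{12}\log G\}\rfloor$. If $k<k_0$, let $\widehat\mu$ be the empirical distribution of the group averages and go to step 5.
\State Set $N=\lfloor\Omega/\pi\rfloor$ and $\varphi_j(x)=\cos(\pi jx)/(\pi j)$ for $1\le j\le N$. Let $\mathcal L$ be the set of $1$-Lipschitz functions in their real span.
\State Compute $\widehat\varphi_j^{(g)}$ by Eq.~(\ref{eq:hat}) for each $j$ and each group $g$.
\State Choose a distribution $\widehat\mu$ on $[0,1]$ minimising $\sup_{\varphi\in\mathcal L}|\int\varphi\,d\widehat\mu-G^{-1}\sum_g\widehat\varphi^{(g)}|$.
\State \Return $\widehat\mu$ and $\TC(\widehat\mu)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

Assumption~\ref{ass} is in force from now on, and the proofs are given in Appendix~\ref{sec:proofs}. The first proposition describes what can be extracted from one series.

\begin{proposition}\label{prop:bias}
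There are $\varepsilon>0$, $k_0$ and $T_0$ such that, if $T\ge T_0$ and $k_0\le k\le\varepsilon\kappa_T$, then the level-$J$ segment fits in $\{1,\dots,T\}$ and $c\sqrt{Tk}\le\Omega\le\sqrt{Tk}$. Moreover, let $\varphi$ be a smooth function on $\mathbb R$ with $\|\varphi\|_\infty\le1$ and $\|\varphi^{(i)}\|_\infty\le\Omega^{i-1}$ for all $i\ge1$. Then, for every $P\in\PP$,
\[
|\E_P\widehat\varphi-\varphi(p(P))|\le e^4/\Omega,\qquad |\widehat\varphi-\varphi(\bar p)|\le e^{3k}/\Omega .
\]
\end{proposition}

The second proposition explains why $k$ cannot usefully exceed the order $\kappa_T$. Let $B_p$ denote the Bernoulli law with mean $p$. The measure $B_p^{\otimes T}$ is a polynomial of degree $T$ in $p$, which is why independent data identify $T$ moments of $\mu_\Pi$. A very small signed combination of mixing laws is enough to lower this degree.

\begin{proposition}\label{prop:degree}
For $T\ge T_0$ there are a number $h\in[1,24\kappa_T]$, a radius $r=c\sqrt{h/T}\le\alpha(1-\alpha)$, and signed measures $A_p$ on $\{0,1\}^T$ with the following properties. The map $p\mapsto A_p$ is a polynomial of degree at most $h$. Whenever $|p-(1-\alpha)|\le r$, there are finitely many $P_i\in\PP$ and $\lambda_i\in\mathbb R$ with
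\[
B_p^{\otimes T}-A_p=\sum_i\lambda_iP_i^T,\qquad \sum_i|\lambda_i|\le72\,T^{-2}.
\]
\end{proposition}

Together these give our main results.

\begin{theorem}[Identification of tail coverage]\label{thm:id}
Let $T\ge T_0$. Any two populations that are indistinguishable at length $T$ satisfy $|\TC(\Pi_0)-\TC(\Pi_1)|\le C\rho_T$. Conversely, there are finitely supported populations, indistinguishable at length $T$, with
\[
\TC(\Pi_0)\le1-\alpha-c\rho_T,\qquad \TC(\Pi_1)\ge1-\alpha+c\rho_T .
\]
In each of them, all but a fraction $72\,T^{-2}$ of the groups have indicators that are independent over time.
\end{theorem}

\begin{theorem}[Minimax rate for tail coverage]\label{thm:rate}
For all $T\ge T_0$ and $G\ge2$,
\[
c\,\rho_{G,T}\le\inf_{\widehat{\TC}}\sup_\Pi\E\,|\widehat{\TC}-\TC(\Pi)|\le C\rho_{G,T},\qquad
\rho_{G,T}:=\frac1{\sqrt G}+\frac1{\sqrt{T\log G}}+\rho_T,
\]
where the infimum is over all estimators. The same rate holds for estimating $\mu_\Pi$ in $W_1$. Algorithm~\ref{alg} attains both upper bounds. For every $\Pi$ and $\delta\in(0,1)$, it also satisfies $W_1(\widehat\mu,\mu_\Pi)\le C\rho_{G,T}\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$.
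\end{theorem}

\section{Results}

In this section we evaluate the rates for common mixing classes and apply them to the selection of a prediction rule.

\subsection{Common mixing classes}

\textbf{Setup.} Table~\ref{tab} lists the best worst-case error with an unlimited number of groups. The first three rows follow from Theorem~\ref{thm:rate} by evaluating $H_T$.

\begin{table}[h]
\centering
\caption{\label{tab}Orders of magnitude for an unlimited number of groups. The last row is the known Wasserstein rate for independent indicators \citep{Tian}.}
\begin{tabular}{l|c|c}
\hline
Bound on $\beta(n)$ & $\kappa_T$ & Error\\
\hline\hline
$(n+1)^{-a}$, $a>1$ & $\log T$ & $(T\log T)^{-1/2}$\\
$\exp(-an^b)$, $0<b<1$ & $T^b$ & $T^{-(1+b)/2}$\\
$\exp(-an)$ & $T/\log T$ & $\sqrt{\log T}/T$\\
\hline
$0$ & --- & $1/T$\\
\hline
\end{tabular}
\end{table}

\textbf{Baseline.} Suppose that all indicators are independent with mean $1-\alpha$. As $G\to\infty$, the usual metric converges to $\TC$ of the law of $\mathrm{Bin}(T,1-\alpha)/T$. By the central limit theorem and uniform integrability, this falls short of $1-\alpha$ by an amount of order $T^{-1/2}$. Every row of the table improves on that order.

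\textbf{Discussion.} We always have $\kappa_T\ge c\log T$, so dependence affects only the constants when $G$ is at most polynomial in $T$. Further groups stop improving the rate once $G\ge T\kappa_T$ and $\log G\ge c\kappa_T$. Under polynomial mixing this happens as early as $G\asymp T\log T$. Under geometric mixing, each dyadic range of lags contributes about equally to $H_T$, and these contributions produce the factor $\sqrt{\log T}$.

\subsection{Certifying a prediction rule}

\textbf{Setup.} Take $M$ candidate rules that each satisfy our model, for instance one fitted rule with its intervals widened by $M$ different factors. Put $\Delta=C\rho_{G,T}\sqrt{\log(eM/\delta)}$, and accept a rule if Algorithm~\ref{alg} returns at least $1-\alpha+\Delta$. This is calibration by confidence bounds, in the manner of \citet{Bates}.

\textbf{Discussion.} By Theorem~\ref{thm:rate}, Eq.~(\ref{eq:lip}) and a union bound, the following holds with probability at least $1-\delta$. Every accepted rule has population tail coverage at least $1-\alpha$, and every rule with population tail coverage at least $1-\alpha+2\Delta$ is accepted. Some margin is necessary for every $G$. By Theorem~\ref{thm:id}, a test that accepts undercovering populations with probability at most $\delta$ must also accept some population with tail coverage at least $1-\alpha+c\rho_T$ with probability at most $\delta$. Observing the responses as well does not help in the worst case, as the example $\widehat C=[-1,1]$, $Y=2(1-Z)$ shows.

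\section{Conclusion}

We found the minimax rate for population tail coverage under temporal dependence, including the part of the error that no number of groups can remove. The results concern orders of magnitude. Our constants are far too large to give useful bounds at $T=20$, and we have not run experiments. The upper bounds also need a known mixing bound, independent groups and stationary indicators. These conditions suit a frozen rule applied to a fixed window of stationary data; they need not hold for a method such as LPCI while it is being retrained. The lower bounds carry over to any larger model. We leave open adaptation to unknown $\psi$, and whether the formula for $\rho_T$ persists when mixing is faster than geometric.

\begin{thebibliography}{99}
\bibitem[Bates et~al.(2021)]{Bates} S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik and M.~Jordan. Distribution-free, risk-controlling prediction sets. \emph{J. ACM}, 68, 2021.
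\bibitem[Batra et~al.(2023)]{Batra} D.~Batra, S.~Mercuri and R.~Khraishi. Conformal predictions for longitudinal data. arXiv:2310.02863, 2023.
\bibitem[Cai \& Low(2011)]{Cai} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem[DeVore \& Lorentz(1993)]{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Han et~al.(2018)]{Han} Y.~Han, J.~Jiao and T.~Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{COLT}, 2018.
\bibitem[Jochmans \& Weidner(2018)]{Jochmans} K.~Jochmans and M.~Weidner. Inference on a distribution from noisy draws. arXiv:1803.04991, 2018.
\bibitem[Lepski et~al.(1999)]{Lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
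\bibitem[Lin et~al.(2022a)]{LinA} Z.~Lin, S.~Trivedi and J.~Sun. Conformal prediction with temporal quantile adjustments. arXiv:2205.09940, 2022.
\bibitem[Lin et~al.(2022b)]{LinB} Z.~Lin, S.~Trivedi and J.~Sun. Conformal prediction intervals with temporal dependence. arXiv:2205.12940, 2022.
\bibitem[Merlev\`ede et~al.(2009)]{MPR} F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS, 2009.
\bibitem[Nemirovski(2000)]{Nemirovski} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738, Springer, 2000.
\bibitem[Okui \& Yanagi(2019)]{Okui} R.~Okui and T.~Yanagi. Panel data analysis with heterogeneous dynamics. \emph{J. Econometrics}, 212, 2019.
\bibitem[Scott \& Sokal(2005)]{Scott} A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118, 2005.
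\bibitem[Shearer(1985)]{Shearer} J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5, 1985.
\bibitem[Tian et~al.(2017)]{Tian} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem[Tu \& Giesecke(2026)]{Tu} D.~Tu and K.~Giesecke. Online conformal prediction for non-exchangeable panel data. arXiv:2605.17705, 2026.
\bibitem[Vinayak et~al.(2019)]{Vinayak} R.~K. Vinayak, W.~Kong, G.~Valiant and S.~M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.
\bibitem[Zhai et~al.(2026)]{Zhai} P.~S. Zhai, M.~Cheng and W.~B. Wu. Conformal coverage of time series: validity and inference. arXiv:2609.33868, 2026.
\end{thebibliography}

\appendix
\section{Supplementary Material}\label{sec:proofs}

\subsection{Consequences of the assumption and classical facts}

We take $T$ to be large throughout. Monotonicity gives $ne^{-\psi(n)}\le\sigma^2$, and therefore
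\begin{equation}\label{eq:basic}
\psi(n)\ge\log(n/\sigma^2),\qquad \kappa_T\le\psi(T)\le\psi(1)T .
\end{equation}
Since $|\mathrm{Cov}(Z_0,Z_n)|\le\beta(n)$, a mean of $\ell$ consecutive indicators has variance at most $\sigma^2/\ell$. If a bounded function $F$ depends on two stretches of the series at distance at least $n$, then making the stretches independent changes $\E F$ by at most $2\|F\|_\infty e^{-\psi(n)}$. We call this \emph{decoupling}.

We use four classical facts from approximation theory. See \citet{DL} for the first three and \citet{Cai} for the last, which is the dual form of Bernstein's theorem on approximating $|x|$.
\begin{itemize}
\item[(F1)] A trigonometric polynomial $f$ with frequencies at most $\Omega$ satisfies $\|f'\|_\infty\le\Omega\|f\|_\infty$.
\item[(F2)] For $N\ge1$ there is an even probability density on $[-1,1]$, the Jackson kernel, that is a $2$-periodic trigonometric polynomial with frequencies at most $\pi N$ and has first absolute moment at most $C/N$.
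\item[(F3)] Let $f$ be a real polynomial of degree at most $T$ with $|f|\le1$ on $[-1,1]$. Then $|f'|\le T^2$ on $[-1,1]$ (Markov), and $|f|\le(a+\sqrt{a^2-1})^T$ on $[-a,a]$ for $a\ge1$ (Chebyshev).
\item[(F4)] For every integer $K\ge1$ there are finitely supported distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and $\int|x|\,d(\nu_0-\nu_1)\ge c/K$.
\end{itemize}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $\varepsilon=\min\{1/4000,\,1/(24\psi(1))\}$. Take $k_0$ large enough that $4\le d\le2\log k$, $d\le k$ and $20d>\psi(1)$. By Eq.~(\ref{eq:basic}) we have $k\le T/24$, so $\ell\ge T/(48k)$. The bounds on $\Omega=md\sqrt\ell/(24\sigma)$ follow. In particular $\Omega\ge2\pi$ for large $T$.

\emph{Step 1: the segment fits.} For $0\le j\le J$ put $u_j=20d2^j$ and $n_j=\psi^{-1}(u_j)$. Since $\psi(1)<u_j\le20k\le\psi(T)$, we have $2\le n_j\le T$. We claim that
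\begin{equation}\label{eq:gamma}
\gamma_j\le\max\{n_j,\ T/(96k)\}.
\end{equation}
If $\log\Omega\le15d2^j$, then $\gamma_j\le n_j$. Otherwise $k\le\Omega^{1/15}$, and $\Omega^2\le Tk$ gives $\Omega\le T^{15/29}$ and $k\le T^{1/29}$. In that case $\log\Omega+5d2^j\le\frac43\log\Omega\le\frac{20}{29}\log T$. Eq.~(\ref{eq:basic}) then gives $k\gamma_j\le2\sigma^2T^{21/29}\le T/96$, proving the claim.

Next, $n_j\le2\#\{n\le T:\psi(n)<u_j\}$ and $2^{J-j}\le20k/u_j$. Hence
\[
\sum_{j=0}^J2^{J-j}n_j\le40k\sum_{n\le T}\ \sum_{j:\,u_j>\psi(n)}\frac1{u_j}\le80kH_T\le T/4 .
\]
By Eq.~(\ref{eq:gamma}), the gaps between segments have total length $\sum_{j\ge1}2^{J-j}\gamma_j\le T/2$. The leaves have total length at most $10md\ell\le T/2$. So the segment fits.

We also need $\ell\ge\gamma_0$. By Eq.~(\ref{eq:gamma}) it suffices to show $n_0\le T/(48k)$. Suppose not. Then $n_0-1>T/(96k)$ and $\psi(n_0-1)<20d$, so Assumption~\ref{ass} gives $\psi(n)\le20d\max\{1,96kn/T\}$ for all $n$. Consequently
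\[
H_T\ge\frac T{1920\,dk}\sum_{T/(96k)\le n\le T}\frac1n\ge\frac{T\log k}{1920\,dk}\ge\frac T{3840\,k},
\]
which contradicts $kH_T\le\varepsilon T$.

\emph{Step 2: notation.} Let $\FF$ be the set of smooth functions on $\mathbb R$ with $\|f\|_\infty\le\Omega$ and $\|f^{(i)}\|_\infty\le\omega^i$ for all $i\ge1$. It is closed under translation and under $f\mapsto f'/\omega$. For a level-$j$ segment, let $\sum_ia_iz^i$ be the product of its leaf polynomials, let $y$ be the sum of its medians, and put $\DD_jf=\sum_ia_if^{(i)}(y)$. The truncation in Eq.~(\ref{eq:leaf}) gives, for $f\in\FF$,
\begin{equation}\label{eq:size}
|\DD_jf-f(y)|\le(1+e^{2d})^{2^j}-1\le e^{3d2^j}-1,\qquad |\DD_jf|\le\Omega e^{3d2^j}.
\end{equation}
Write $p=p(P)$ and $\epsilon_j=\sup_{f\in\FF}|\E\DD_jf-f(2^jp)|$. By stationarity this does not depend on the position of the segment.

\emph{Step 3: one leaf.} Suppose first that the blocks are independent. If the median is further than $us$ from $p$, then so are at least $2d+1$ block means. Chebyshev's inequality for variances gives $\Pr(|\tilde p-p|>us)\le(2/u)^{4d+2}$. Integrating, $\E|\tilde p-p|^{2d}\le2(2s)^{2d}\le(3s)^{2d}$. Thus, for $i<d$,
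\[
\E[U_i\mid\tilde p]=(p-\tilde p)^i,\qquad \E U_i^2\le\E\big(s^2+(p-\tilde p)^2\big)^i\le(4s)^{2i}.
\]
Without truncation, the conditional mean of $\DD_0f$ is the Taylor polynomial of $f$ at $\tilde p$, evaluated at $p$. The bias is then at most $(3s\omega)^d/d!\le(e/8)^d\le e^{-d}$. Also $\|V\|_{L^2}\le e^{4s\omega}=e^{d/6}$, so truncation changes the mean by at most $e^{-2d}\E V^2\le e^{-d}$.

Since $\ell\ge\gamma_0$, decoupling the $5d$ blocks one at a time costs at most $10d\,\Omega e^{3d}e^{-\psi(\ell)}\le10de^{-2d}\le e^{-d}$. Hence $\epsilon_0\le3e^{-d}$.

\emph{Step 4: joining two segments.} Let $\DD'$ and $\DD''$ be the functionals of the two halves of a level-$j$ segment. Then $\DD_jf$ is obtained by applying $\DD'$ to the function $x\mapsto\DD''[f(x+\cdot)]$. By Eq.~(\ref{eq:size}), decoupling the halves costs at most $2\Omega e^{3d2^j}e^{-\psi(\gamma_j)}\le e^{-d}$. For independent halves, the mean is
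\[
\E\DD'[f(\cdot+2^{j-1}p)+b],\qquad\text{where } b(x):=\E\DD''[f(x+\cdot)]-f(x+2^{j-1}p).
\]
The expectations are finite sums, so they commute with differentiation. The closure properties of $\FF$ give $\|b^{(i)}\|_\infty\le\epsilon_{j-1}\omega^i$ for all $i\ge0$. Thus $b\in\epsilon_{j-1}\FF$ and $|\E\DD'b|\le\epsilon_{j-1}+\epsilon_{j-1}^2$. It follows that
\[
1+\epsilon_j\le(1+\epsilon_{j-1})^2+e^{-d}\le(1+\epsilon_{j-1})^2(1+e^{-d}).
\]
Iterating gives $\log(1+\epsilon_J)\le4me^{-d}\le4$.

Finally, $f(x)=\Omega\varphi(x/m)$ lies in $\FF$ and $\widehat\varphi=\DD_Jf/\Omega$. The two assertions follow from the bound on $\epsilon_J$ and Eq.~(\ref{eq:size}).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:id} and~\ref{thm:rate}]
By Eq.~(\ref{eq:lip}) it suffices to bound $W_1$. If $k<k_0$, then $\rho_{G,T}\ge c(G^{-1/2}+T^{-1/2})$, while the empirical distribution has expected error at most $G^{-1/2}+\sigma T^{-1/2}$. Changing one group changes this error by at most $1/G$, so the bounded differences inequality gives the probability bound.

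Now let $k\ge k_0$. Extend a $1$-Lipschitz function on $[0,1]$ evenly and $2$-periodically, and convolve it with the kernel in (F2). The result is within $C/N$ of the original and is the sum of a constant and a member of $\mathcal L$. Kantorovich duality and the definition of $\widehat\mu$ give
\[
W_1(\widehat\mu,\mu_\Pi)\le\frac CN+2\sup_{\varphi\in\mathcal L}\Big|\frac1G\sum_g\widehat\varphi^{(g)}-\int\varphi\,d\mu_\Pi\Big|.
\]
A function $\varphi=\sum_jc_j\varphi_j\in\mathcal L$ has mean zero on $[0,1]$, so $\|\varphi\|_\infty\le1$. By (F1), Proposition~\ref{prop:bias} applies to it. Moreover $\sum_jc_j^2=2\int_0^1(\varphi')^2\le2$. With $\xi^{(g)}=(\widehat\varphi_j^{(g)})_{j\le N}$ we obtain
\[
W_1(\widehat\mu,\mu_\Pi)\le\frac C\Omega+2\sqrt2\,\Big\|\frac1G\sum_g\xi^{(g)}-\E\xi^{(1)}\Big\|_2 .
\]
The vectors $\xi^{(g)}$ are i.i.d. Since $e^{3k}\le G^{1/4}$, their norms are at most
\[
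\Big(\sum_j(\pi j)^{-2}\Big)^{1/2}+\sqrt N\,e^{3k}/\Omega\le R:=1+G^{1/4}\Omega^{-1/2}.
\]
The norm of the centred average therefore has mean at most $R/\sqrt G$. By bounded differences, it is at most $(1+\sqrt{2\log(1/\delta)})R/\sqrt G$ with probability at least $1-\delta$. Finally, $R/\sqrt G\le2G^{-1/2}+\Omega^{-1}$ and $\Omega^{-1}\le C(Tk)^{-1/2}\le C\rho_{G,T}$. This proves the upper bounds in Theorem~\ref{thm:rate}.

For indistinguishable populations, $\widehat\mu$ has the same law under both. Hence $W_1(\mu_{\Pi_0},\mu_{\Pi_1})\le2C\rho_{G,T}$ for every $G$. Let $G\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:degree}}

We expand $B_p^{\otimes T}$ over subsets of time-points, and discard every subset that has more than $h(L)$ points in some interval of length $L$. The function $h$ is chosen so that the discarded terms vanish when a moderately long stretch is unobserved. This lets us express them through mixing processes. Intervals below are intervals of integers, and $\|\cdot\|_1$ is the sum of the absolute masses of a signed measure.

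Put $\tilde\psi(n)=\max\{\psi(n),\log T\}$ and
\[
\Lambda(u)=\sum_{n\ge1}\Big(\frac u{\tilde\psi(n)}-1\Big)_+,\qquad u\ge0 .
\]
This function is finite and convex. It vanishes on $[0,\tilde\psi(1)]$ and then increases strictly to infinity. For $L\ge0$ let $h(L)$ be the largest solution of $\Lambda(u)=L$. For $L\ge1$ let
\[
q(L)=\#\{n:\tilde\psi(n)<h(L)\}\ge1 .
\]
Both $h$ and $q$ are non-decreasing, $h\ge\log T$, and $h(L)/L$ is non-increasing by convexity.

\begin{lemma}\label{lem:gauge}
Let $L\ge1$.
\begin{itemize}
\item[(a)] $\psi(q(L))<h(L)$ and $L\le q(L)h(L)/\log T$.
\item[(b)] If $L_1,\dots,L_m\ge0$ are not all zero and $\sum_iL_i+(m-1)q(L)\le L$, then $\sum_ih(L_i)\le h(L)$.
\item[(c)] $h(T)\le24\kappa_T$.
\end{itemize}
\end{lemma}

\begin{proof}
The non-zero terms of $\Lambda(h(L))=L$ are those with $n\le q(L)$, and each is at most $h(L)/\log T$. This gives (a).

Suppose that (b) fails. Scale the numbers $h(L_i)$ by a common factor less than one, to obtain numbers $u_i$ with sum $h(L)$. Then $\sum_i\Lambda(u_i)<\sum_iL_i$. For $x_i\ge0$ we have
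\[
\Big(\sum_ix_i-1\Big)_+\le\sum_i(x_i-1)_++(m-1)\mathbf 1\Big\{\sum_ix_i>1\Big\}.
\]
Take $x_i=u_i/\tilde\psi(n)$ and sum over $n$. This gives $L<\sum_iL_i+(m-1)q(L)$, a contradiction.

For (c), let $\tilde H=\sum_{n\le T}1/\tilde\psi(n)$. Then $T=\Lambda(h(T))\ge h(T)\tilde H-T$, so $h(T)\le2T/\tilde H$. Put $n_*=\lceil\sqrt T\rceil$. Since $n/\psi(n)$ is non-decreasing,
\[
\sum_{n<n_*}\frac1{\psi(n)}\le\frac{n_*\log T}{\psi(n_*)},\qquad
\sum_{n=n_*}^T\frac1{\psi(n)}\ge\frac{n_*\log T}{3\psi(n_*)} .
\]
By Eq.~(\ref{eq:basic}), $\tilde\psi(n)\le3\psi(n)$ for $n\ge n_*$. Hence $H_T\le12\tilde H$.
\end{proof}

For each $1\le L\le T$, fix a partition of $\{1,\dots,L\}$ into intervals called \emph{cells}. Use a single cell if $L<6q(L)$, and otherwise use cells with lengths in $[3q(L),6q(L))$. By Lemma~\ref{lem:gauge}(a) there are at most $h(L)$ cells. Fix $p\in[0,1]$. For a word $x\in\{0,1\}^L$ define
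\[
\eta_x=\bigotimes_{\text{cells }\Gamma}\big(\delta_{x|_\Gamma}-B_p^{\otimes\Gamma}\big),\qquad w_x=e^{-18h(L)} .
\]
Then $\|\eta_x\|_1\le e^{h(L)}$, and summing out the coordinates of any one cell sends $\eta_x$ to zero.

A \emph{tile} is a pair $(I,x)$ consisting of an interval and a word of the same length, at most $T$. A \emph{configuration} in a finite interval $W$ is a set of tiles whose intervals are disjoint and contained in $W$. For a real vector $\mathbf c=(c_x)$ indexed by words, put
\begin{equation}\label{eq:Q}
Q_W[\mathbf c]=\sum_{\text{configurations }\mathcal C}\ \Big(\bigotimes_{(I,x)\in\mathcal C}c_x\eta_x\Big)\otimes B_p^{\otimes\text{uncovered sites}},
\end{equation}
where $\eta_x$ is placed on $I$. This signed measure has total mass one.

Only configurations in which every tile meets $W_0$ contribute to the marginal on an interval $W_0\subset W$. That marginal is therefore the same for all $W$ containing the $T$-neighbourhood of $W_0$. These marginals form a consistent, shift-invariant family $Q[\mathbf c]$. Its member $Q^T[\mathbf c]$ on $\{1,\dots,T\}$ is a polynomial in $\mathbf c$ of degree at most $T$, and $Q^T[0]=B_p^{\otimes T}$.

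\begin{lemma}\label{lem:pos}
Let $\XX$ be a set of at most $T^3$ words of length at most $T$, closed under taking non-empty contiguous subwords. Suppose that $T^{-2}w_x\le c_x\le w_x$ for $x\in\XX$, and that $c_x=0$ otherwise. Then $Q[\mathbf c]$ defines a law in $\PP$.
\end{lemma}

\begin{proof}
\emph{Positivity.} Expand each $\eta_x$ in Eq.~(\ref{eq:Q}). Call a cell \emph{blank} if the term $-B_p^{\otimes\Gamma}$ is chosen in it, and call a tile \emph{damaged} if it has a blank cell. The \emph{runs} of a damaged tile are its maximal stretches of non-blank cells, labelled by the corresponding subwords. If the runs carry the words $x_1,\dots,x_m$, give the damaged tile the weight
\[
z=(-1)^{\#\text{blank cells}}\,\frac{c_x}{c_{x_1}\cdots c_{x_m}} .
\]
If $m=0$, then $|z|\le T^{-18}$. If $m\ge1$, write $L=|x|$. The blank cells have total length at least $3q(L)\max\{1,m-1\}\ge(2m-1)q(L)$. Lemma~\ref{lem:gauge}(b), applied to the $m$ run lengths together with $m$ zeros, gives $\sum_ih(|x_i|)+m\log T\le h(L)$. Hence $|z|\le T^{2m}T^{-18m}$. In both cases $|z|\le T^{-16}$.

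Replacing every damaged tile by its runs turns a term of the expansion into a configuration $\mathcal C'$ with words in $\XX$. The term is a multiple of the probability measure that fixes the words of $\mathcal C'$ and has independent $B_p$ coordinates elsewhere. Call a damaged tile \emph{compatible} with $\mathcal C'$ if the tiles of $\mathcal C'$ meeting it are exactly its runs. The terms leading to $\mathcal C'$ correspond bijectively to sets of disjoint compatible damaged tiles. Their coefficients add up to
\[
\Big(\prod_{(I,x)\in\mathcal C'}c_x\Big)\,\Xi,\qquad \Xi:=\sum_{\text{such sets}}\ \prod z .
\]
It remains to show that $\Xi>0$. Let $\Xi_t$ be the same sum using only tiles that end at or before $t$, so that $\Xi_t=1$ to the left of $W$. Then
\[
\Xi_t=\Xi_{t-1}+\sum z\,\Xi_{t-|I|},
\]
where the sum is over compatible damaged tiles ending at $t$. There are at most $T^3$ of these, because the word determines $I$ and $\mathcal C'$ then determines the blank cells.

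We show by induction that $\Xi_t\ge(1-\frac1{2T})\Xi_{t-1}>0$. The earlier instances give $0<\Xi_{t-|I|}\le2\Xi_{t-1}$, since $|I|\le T$. Hence $\Xi_t\ge(1-2T^{-13})\Xi_{t-1}$, which completes the induction. So every $Q_W[\mathbf c]$ is a probability measure, and $Q[\mathbf c]$ defines a stationary process.

\emph{Mixing.} Fix $n\ge1$, put $t=\lfloor n/2\rfloor$, and let $W$ contain $\{0,\dots,n\}$. The configurations in which no tile contains both $t$ and $t+1$ add up to $Q_{W\cap(-\infty,t]}\otimes Q_{W\cap(t,\infty)}$. The others add up to at most $T^4$ terms of the form
\[
Q_{W'}\otimes c_x\eta_x\otimes Q_{W''},
\]
one for each tile $(I,x)$ containing both sites. Here $W'$ and $W''$ are the parts of $W$ on either side of $I$. By positivity, such a term has norm at most $e^{-17h(L)}$, where $L=|x|$.

Now sum out the sites $1,\dots,n-1$. If $6q(L)\le t$, these sites include the whole cell containing $t$, and the term vanishes. Otherwise $n<12q(L)$, so $\psi(n)\le12\psi(q(L))<12h(L)$ and the norm is at most $T^{-5}e^{-\psi(n)}$.

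The joint law of the remaining past and future is thus within $T^{-1}e^{-\psi(n)}$ of a product of probability measures in $\|\cdot\|_1$. It is then within three times that distance of the product of its own marginals. This bound passes to every finite window of $Q[\mathbf c]$. Since $\beta(n)$ is the supremum of its finite-window versions, $\beta(n)\le e^{-\psi(n)}$.
\end{proof}

The next lemma removes the restrictions on the signs of the coefficients and on the number of words.

\begin{lemma}\label{lem:span}
If $\sum_x|c_x|/w_x\le T^{-4}$, then $B_p^{\otimes T}-Q^T[\mathbf c]=\sum_i\lambda_iP_i^T$ for finitely many $P_i\in\PP$, with $\sum_i|\lambda_i|\le72\,T^{-2}$.
\end{lemma}

\begin{proof}
Let $f:\{0,1\}^T\to\mathbb R$ satisfy $|\int f\,dP^T|\le1$ for all $P\in\PP$. Put $F(\mathbf y)=\int f\,dQ^T[(w_xy_x)_x]$, a polynomial of degree at most $T$. Take words $x_1,\dots,x_m$ with $m\le T$, allowing repetitions. Let $\XX$ be the set of their subwords, so that $|\XX|\le T^3$, and set all other variables to zero.

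By Lemma~\ref{lem:pos}, $|F|\le1$ on the cube $[T^{-2},1]^{\XX}$. Dilating this cube about its centre by the factor $(1+T^{-2})/(1-T^{-2})$ covers $[0,1]^{\XX}$. Chebyshev's bound in (F3), applied on lines through the centre, gives $|F|\le(\frac{T+1}{T-1})^T\le9$ on $[0,1]^{\XX}$. Applying Markov's bound $m$ times gives
\[
|\partial_{x_1}\cdots\partial_{x_m}F(0)|\le9(2T^2)^m .
\]
This holds for every choice of the words. Taylor's formula in all the variables therefore shows that, for $\sum_x|y_x|\le T^{-4}$,
\[
|F(\mathbf y)-F(0)|\le9(e^{2T^{-2}}-1)\le36\,T^{-2}.
\]
Let $\mathcal K$ be the convex hull of $\{\pm P^T:P\in\PP\}$. Since $f$ was arbitrary, the bipolar theorem gives $B_p^{\otimes T}-Q^T[\mathbf c]\in36\,T^{-2}\,\overline{\mathcal K}$. A symmetric convex set in finite dimensions has $0$ in its relative interior, so $\overline{\mathcal K}\subset2\mathcal K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
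Write $p_0=1-\alpha$, $v=\alpha(1-\alpha)$ and $\theta=p-p_0$. Put $r^2=c_1h(T)/T$ with $0<c_1\le ve^{-96}/4$. By Lemma~\ref{lem:gauge}(c) and Eq.~(\ref{eq:basic}), we can choose the constant $c_1$ so that $r\le v$. Let $|\theta|\le r$.

For an interval $I$ and $S\subset I$, let $D_S^I$ be the product of the signed measure $\delta_1-\delta_0$ at the sites of $S$ and of $B_{p_0}$ at the other sites of $I$. Then $B_p^{\otimes I}=\sum_{S\subset I}\theta^{|S|}D_S^I$. The densities $\prod_{t\in S}(z_t-p_0)/v$ of the $D_S^I$ with respect to $B_{p_0}^{\otimes I}$ are orthogonal, so for real numbers $b_S$,
\begin{equation}\label{eq:parseval}
\Big\|\sum_Sb_SD_S^I\Big\|_1^2\le\sum_Sb_S^2\,v^{-|S|}.
\end{equation}
Call an interval $I$ \emph{overfull} for a set $S$ if $|S\cap I|>h(|I|)$. Call it \emph{critical} if it is overfull and no proper subinterval is. Define
\[
A_p=\sum_{\substack{S\subset[1,T]\\ \text{no }I\subset[1,T]\text{ is overfull}}}\theta^{|S|}D_S^{[1,T]} .
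\]
Its degree is at most $h(T)\le24\kappa_T$. By Lemma~\ref{lem:span}, it suffices to write $A_p=Q^T[\mathbf c]$ with $\sum_x|c_x|/w_x\le T^{-4}$.

The indicator that $S$ has no overfull interval equals $\sum_{\mathcal I}(-1)^{|\mathcal I|}$, summed over all families $\mathcal I$ of critical intervals. Split each family into the connected components of its intersection graph. The unions of the components are disjoint intervals. For an interval $E$, let $\chi_E(S)$ be the sum of $(-1)^{|\mathcal I|}$ over connected families with union $E$. It depends only on $S\cap E$. Summing over $S$ gives
\begin{equation}\label{eq:A}
A_p=\sum_{\mathcal E}\Big(\bigotimes_{E\in\mathcal E}R_E\Big)\otimes B_p^{\otimes\text{uncovered sites}},\qquad
R_E:=\sum_{S\subset E}\chi_E(S)\,\theta^{|S|}D_S^E,
\end{equation}
where $\mathcal E$ ranges over families of disjoint intervals in $[1,T]$. Up to translation, $R_E$ depends only on $L=|E|$, and we denote it by $R_L$. If $S\subset E$ and $\chi_E(S)\ne0$, then $E$ is a union of critical intervals, and the following hold.
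\begin{itemize}
\item[(i)] \emph{Both endpoints of $E$ lie in $S$.} An endpoint of a critical interval lies in $S$, since otherwise deleting it would leave an overfull interval.
\item[(ii)] \emph{$S$ meets every cell of $E$.} If there is only one cell, use (i). Otherwise a cell missed by $S$ has length at least $q(L)$. It meets some critical interval $I$, and it lies strictly inside $I$ because the endpoints of $I$ are in $S$. Deleting it leaves two intervals that are not overfull, with lengths satisfying $L_1+L_2+q(|I|)\le|I|$. Lemma~\ref{lem:gauge}(b) gives $|S\cap I|\le h(L_1)+h(L_2)\le h(|I|)$, a contradiction.
\item[(iii)] \emph{$|S|>h(L)/2$.} A minimal cover of $E$ by critical intervals $I_i$ covers each site at most twice. Since $h(|I_i|)\ge|I_i|h(L)/L$, we get $2|S|>\sum_ih(|I_i|)\ge h(L)$.
\item[(iv)] \emph{$|\chi_E(S)|\le2^{|S|}$.} Distinct critical intervals have distinct left endpoints, all of which lie in $S$.
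\end{itemize}
Set $c_x=R_L(\{x\})$ for each word $x$ of length $L$. Let $\mathsf E_\Gamma$ be the operator that sums out the cell $\Gamma$ and replaces it by $B_p^{\otimes\Gamma}$. By (ii), $\mathsf E_\Gamma R_L=0$ for every cell, so
\[
\sum_{|x|=L}c_x\eta_x=\prod_\Gamma(\mathrm{Id}-\mathsf E_\Gamma)R_L=R_L .
\]
By (i), a factor $R_E$ with $E\not\subset[1,T]$ vanishes when we take the marginal on $[1,T]$. Comparing Eqs.~(\ref{eq:Q}) and~(\ref{eq:A}) shows that $Q^T[\mathbf c]=A_p$.

Finally, (iii), (iv) and Eq.~(\ref{eq:parseval}) give
\[
\|R_L\|_1^2\le\sum_{|S|>h(L)/2}\Big(\frac{4\theta^2}v\Big)^{|S|}
\le e^{-48h(L)}\Big(1+\frac{4e^{96}\theta^2}v\Big)^L
\le e^{-48h(L)+Lh(T)/T}\le e^{-47h(L)} .
\]
Therefore $\sum_x|c_x|/w_x\le\sum_{L\le T}e^{-5h(L)}\le T^{-4}$.
\end{proof}

\subsection{Proofs of the lower bounds}

We keep the notation $p_0=1-\alpha$ and $v=\alpha(1-\alpha)$.

\begin{lemma}\label{lem:mom}
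For every integer $K\ge1$ and $0<r\le v$, there are finitely supported distributions $\mu_0,\mu_1$ on $[p_0-r,p_0+r]$, with equal moments up to order $K$, such that $\TC(\mu_0)\le p_0-cr/K$ and $\TC(\mu_1)\ge p_0+cr/K$.
\end{lemma}

\begin{proof}
Take $\nu_0,\nu_1$ from (F4). Their means agree, so $\int(-x)_+\,d(\nu_0-\nu_1)\ge c/K$. Put $\tau'=\min\{\tau,1-\tau\}$. Mix the image of $\nu_i$ under $x\mapsto p_0+rx/2$, with weight $\tau'$, with a point mass at $p_0$. Then $p_0$ is a $\tau$-quantile of the mixture, so its tail coverage is
\[
p_0-\frac{\tau'r}{2\tau}\int(-x)_+\,d\nu_i .
\]
The two values differ by at least $cr/K$. Translate both mixtures by the same amount, at most $r/2$, so that the midpoint of these values is $p_0$. Translation preserves the equality of moments.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:id}]
Take $h$ and $r$ from Proposition~\ref{prop:degree}, and apply Lemma~\ref{lem:mom} with $K=\lfloor h\rfloor$. Then $\int A_p\,d(\mu_0-\mu_1)=0$. Hence there is a finite representation
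\[
\int B_p^{\otimes T}\,d(\mu_0-\mu_1)=\sum_i\lambda_iP_i^T,\qquad P_i\in\PP,\qquad\sum_i|\lambda_i|\le144\,T^{-2}.
\]
The left side has total mass zero, so $\sum_i\lambda_i^+=\sum_i\lambda_i^-=:a\le72\,T^{-2}$. Let $\Pi_j^\circ$ be the population of i.i.d.\ Bernoulli processes whose mean has distribution $\mu_j$. Set
\[
\Pi_0=\frac{\Pi_0^\circ+\sum_i\lambda_i^-\delta_{P_i}}{1+a},\qquad
\Pi_1=\frac{\Pi_1^\circ+\sum_i\lambda_i^+\delta_{P_i}}{1+a}.
\]
These populations are indistinguishable at length $T$. By Eq.~(\ref{eq:lip}), $|\TC(\Pi_j)-\TC(\mu_j)|\le a/\tau$. On the other hand $r/K\ge c(Th)^{-1/2}\ge c\rho_T$, and $\rho_T\ge c/T$ by Eq.~(\ref{eq:basic}). For large $T$, the correction $a/\tau$ is therefore less than half of the margin in Lemma~\ref{lem:mom}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
By Eq.~(\ref{eq:lip}) it suffices to treat tail coverage. We use the two-point bound: if two populations give data distributions within total variation distance $1/2$, then the minimax error is at least a fixed multiple of the difference of their tail coverages. Theorem~\ref{thm:id} gives the term $\rho_T$.

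For the term $G^{-1/2}$, use groups that are either always covered or never covered. If the latter have proportion $u\le\tau$, the tail coverage is $1-u/\tau$. Compare $u=\tau/2$ with $u=\tau/2+c/\sqrt G$. The Kullback--Leibler divergence between the data distributions is at most $Cc^2$, so Pinsker's inequality applies for small $c$.

For the term $(T\log G)^{-1/2}$ we follow the moment-matching argument of \citet{Vinayak}. We may assume $\log G\le\kappa_T$, since otherwise this term is at most $\rho_T$. Put $K=\lceil5\log G\rceil$ and $r^2=c_2(\log G)/T$, where $c_2\le v/e$ is small enough that $r\le v$. Take $\mu_0,\mu_1$ from Lemma~\ref{lem:mom}. By Eq.~(\ref{eq:parseval}),
\[
\Big\|\int B_p^{\otimes T}\,d(\mu_0-\mu_1)\Big\|_1^2\le4\sum_{|S|>K}\Big(\frac{r^2}v\Big)^{|S|}
\le4e^{-K}\exp(eTr^2/v)\le4G^{-4}.
\]
The data distributions of the corresponding populations of i.i.d.\ processes are thus within total variation distance $G\cdot G^{-2}\le1/2$. Their tail coverages differ by at least $cr/K\ge c(T\log G)^{-1/2}$. The largest of the three lower bounds is at least $c\rho_{G,T}$.
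\end{proof}

\end{document}
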